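\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TG}{\mathcal{T}_\Gamma}
\newcommand{\TL}{\mathcal{T}_{\mathcal{L}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the global linear and asymptotically\\ superlinear convergence of MARS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MARS algorithm of Li, Jiang and Sun estimates sparse precision matrices by an inexact augmented Lagrangian method. Its main convergence theorem gives a global linear rate, which becomes superlinear when the penalty parameters tend to infinity. In this paper, we give a short and self-contained proof of that theorem. The distance to the solution set minus a multiple of the residual is convex on each of finitely many polyhedra, so the required error bound has to be checked at only finitely many points, where it is trivial. This observation replaces the theorems of Hoffman and Robinson and yields the primal and dual estimates together. The solution set need not be bounded.
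\end{abstract}

\section{Introduction}

The zeros of the precision matrix of a Gaussian vector encode its conditional independence relations. Given a sample covariance matrix $AA^T$ with $A\in\R^{p\times n}$, the penalized D-trace estimator of \citet{Zhang2014} looks for these zeros by minimizing $\frac12\norm{\Omega A}^2-\operatorname{tr}(\Omega)+\lambda\sum_{i\ne j}|\Omega_{ij}|$. The MARS algorithm of \citet{MARS} retains $t$ upper triangular entries of the symmetric matrix $\Omega$ at a time, fixes the others at zero, and arrives at a pair of problems of the form
\begin{align*}
(\mathbf P)\quad&\min_{x\in\R^t}\Big\{\Gamma(x):=\tfrac12\norm{S^*x}^2-\langle e,x\rangle+\sum_{i=1}^t\lambda_i|x_i|\Big\},\\
(\mathbf D)\quad&\min_{Y\in\R^{p\times n},\,z\in\R^t}\Big\{\tfrac12\norm{Y}^2+\delta_b(z)\ \Big|\ SY+z=e\Big\},\qquad b:=\prod_{i=1}^t[-\lambda_i,\lambda_i].
\end{align*}
There, $SY$ and $e$ list the retained entries of $\frac12(YA^T+AY^T)$ and of $I_p$, and $\lambda_i$ is $0$ for a diagonal entry and $\lambda$ otherwise. We allow any linear map $S:\R^{p\times n}\to\R^t$, any $e\in\R^t$ and any $\lambda_i\ge0$.

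MARS solves $(\mathbf D)$ by an inexact augmented Lagrangian method (ALM), and the main convergence result of \citet[Theorem 12]{MARS} gives rates for its primal and dual iterates. The proof first obtains two error bounds from the characterization of piecewise linear-quadratic functions by \citet{Sun1986}, the theorem of \citet{Robinson1981} on polyhedral multifunctions, and a local-to-global argument. It then invokes Fenchel duality and convergence theorems of \citet{Rockafellar1976a}, \citet{Zhang2020} and \citet{Li2018}. Robinson's theorem itself rests on the Lipschitz stability of linear systems, which goes back to \citet{Hoffman1952}. Another known route applies Hoffman's bound to a polyhedral description of the solution set; see \citet{Luo1992}, \citet{Zhou2017} and, for a recent short version, \citet[Lemma 3.1]{Deng2026}. That route gives a primal error bound, and the Karush--Kuhn--Tucker (KKT) system then needs a further argument.

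Our contributions, and their relation to earlier work, are the following.
\begin{enumerate}
\item We derive both error bounds in one step from the maximum principle for convex functions on a polyhedron. The principle is classical, and we include its short proof. We have not seen it used for these bounds in this way.
\item We deduce the whole convergence theorem from the first-order optimality conditions, without quoting any duality or convergence theorem. The ideas in this part are those of \citet{Rockafellar1976a,Rockafellar1976b} and \citet{Luque1984}, in the global form of \citet[Lemma 4.1]{Zhang2020}. Here they reduce to expanding two quadratics.
\end{enumerate}

Section~\ref{sec:pre} contains the preliminaries. The error bounds are proved in Section~\ref{sec:eb} and the theorem in Section~\ref{sec:alm}. Section~\ref{sec:dis} compares the argument with the earlier ones, and Section~\ref{sec:con} concludes.

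\medskip
\noindent\textbf{Notation}\quad We write $\norm{\cdot}$ for the Euclidean (Frobenius) norm, also on product spaces, and $\norm{\cdot}_1$, $\norm{\cdot}_\infty$ for the entrywise norms. Distances are Euclidean, $S^*$ is the adjoint of $S$, and $\delta_b$ equals $0$ on $b$ and $+\infty$ elsewhere. A polyhedron is an intersection of finitely many closed half-spaces.

\section{Preliminaries}\label{sec:pre}

We begin with the maximum principle \citep[cf.][Section 32]{Rockafellar1970}. For a bounded polyhedron, one may take $V$ below to be the set of vertices. What matters is that $V$ does not depend on the function.

\begin{lemma}\label{lm:max}
Every nonempty polyhedron $P$ has a finite subset $V$ such that $\sup_P\varphi=\max_V\varphi$ for every convex function $\varphi:P\to\R$ that is bounded above.
\end{lemma}

\begin{proof}
Write $P=\{u\mid \ell_i(u)\le0,\ i=1,\dots,m\}$ with $\ell_i$ affine, and use induction on $\dim P$. Let $V$ consist of one point $a\in P$ together with the finite sets already assigned to the nonempty proper faces $P\cap\{\ell_i=0\}$, if there are any. Suppose that $u\in P$ and $\varphi(u)>\varphi(a)$. If $\tau\ge1$ and $u_\tau:=a+\tau(u-a)\in P$, convexity gives
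\[
\varphi(u_\tau)\ge\varphi(a)+\tau\big(\varphi(u)-\varphi(a)\big)\ge\varphi(u).
\]
As $\varphi$ is bounded above, there is a largest such $\tau$. For this $\tau$ we have $\ell_i(a)<\ell_i(u_\tau)=0$ for some $i$. Hence $u_\tau$ lies in one of the above faces, and $\varphi(u)\le\varphi(u_\tau)\le\max_V\varphi$.
\end{proof}

Next, we record the optimality conditions. Let $N(z):=\partial\delta_b(z)$, so that $\nu\in N(z)$ means that $z\in b$ and $\langle\nu,z'-z\rangle\le0$ for all $z'\in b$. Equivalently, for each $i$,
\begin{equation}\label{eq:cases}
(z_i=-\lambda_i,\ \nu_i\le0)\quad\text{or}\quad(-\lambda_i\le z_i\le\lambda_i,\ \nu_i=0)\quad\text{or}\quad(z_i=\lambda_i,\ \nu_i\ge0).
\end{equation}
The two operators used by \citet{MARS} are $\TG:=\partial\Gamma$ and the KKT operator
\begin{equation}\label{eq:TL}
\TL(Y,z,x):=\{(Y-S^*x,\ \nu-x,\ SY+z-e)\mid\nu\in N(z)\}.
\end{equation}
Condition \eqref{eq:cases} also says that $z_i$ is a subgradient of $\lambda_i|\cdot|$ at $\nu_i$. Thus $\TG(x)=\{SS^*x+z-e\mid x\in N(z)\}$, that is,
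\begin{equation}\label{eq:link}
v\in\TG(x)\iff(0,0,v)\in\TL(Y,z,x)\ \text{ for some }(Y,z).
\end{equation}
Let $\cO:=\TG^{-1}(0)$ be the solution set of $(\mathbf P)$, which is closed and convex, and let $\cZ:=\TL^{-1}(0)$.

\begin{lemma}\label{lm:kkt}
If $\cO\ne\emptyset$, then $(\mathbf D)$ has a unique solution $(Y^*,z^*)$, and $\cZ=\{(Y^*,z^*)\}\times\cO$.
\end{lemma}

\begin{proof}
By \eqref{eq:link}, $\cO$ is the projection of $\cZ$ onto the last component. Take any $(Y^*,z^*,x)\in\cZ$. Then $(Y^*,z^*)$ is feasible for $(\mathbf D)$, and every feasible $(Y,z)$ satisfies
\[
\langle Y^*,Y-Y^*\rangle=\langle x,S(Y-Y^*)\rangle=\langle x,z^*-z\rangle\ge0.
\]
Hence $\norm{Y}^2\ge\norm{Y^*}^2+\norm{Y-Y^*}^2$. Since $Y$ determines $z$, the pair $(Y^*,z^*)$ is the unique solution.
\end{proof}

\section{An error bound for the KKT system}\label{sec:eb}

In this section, we prove the two error bounds by testing them at finitely many points.

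\begin{proposition}\label{prop:eb}
Let $\cO\ne\emptyset$ and $r>0$. There are $\kappa_\gamma,\kappa_l\ge0$, depending only on $r$ and the problem data, such that every $w=(Y,z,x)$ with $\dist(x,\cO)\le r$ satisfies
\begin{align}
\dist(x,\cO)&\le\kappa_\gamma\norm{v}\quad\text{for all }v\in\TG(x),\label{eq:ebP}\\
\dist(w,\cZ)&\le\kappa_l\norm{g}\quad\text{for all }g\in\TL(w).\label{eq:ebL}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{eq:link} and Lemma~\ref{lm:kkt}, the bound \eqref{eq:ebL} implies \eqref{eq:ebP} with $\kappa_\gamma=\kappa_l$. Every pair $(w,g)$ occurring in \eqref{eq:ebL} extends to a point of
\[
Q:=\{(w,g,x')\mid g\in\TL(w),\ \ 0\in\TL(Y^*,z^*,x'),\ \ \norm{x-x'}_\infty\le r\},
\]
by taking $x'\in\cO$ nearest to $x$. Fix a closed orthant for $g$ and, in both inclusions, one alternative of \eqref{eq:cases} for each $i$. All the constraints then become linear. So $Q$ is a union of finitely many nonempty polyhedra, on each of which $\norm{g}_1$ is linear. Let $V$ be the union of the finite sets that Lemma~\ref{lm:max} assigns to these pieces.

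Since $\cZ$ is convex, the function
\[
\varphi_c(w,g,x'):=\dist(w,\cZ)-c\norm{g}_1
\]
is convex on each piece. It is also bounded above when $c$ is large. Indeed, writing $g=(g_1,g_2,g_3)$, we have on $Q$
\[
Y-Y^*=S^*(x-x')+g_1,\qquad z-z^*=g_3-S(Y-Y^*).
\]
Thus $\dist(w,\cZ)\le c_0(r+\norm{g}_1)$ for a constant $c_0$, and $\varphi_c\le c_0r$ whenever $c\ge c_0$.

At each point of $V$, either $g\ne0$, or $g=0$ and $w\in\cZ$. As $V$ is finite, we can choose $c\ge c_0$ with $\varphi_c\le0$ on $V$. By Lemma~\ref{lm:max}, $\varphi_c\le0$ on all of $Q$. This gives \eqref{eq:ebL} with $\kappa_l=c\sqrt{pn+2t}$.
\end{proof}

\section{The inexact augmented Lagrangian method}\label{sec:alm}

We now state the method and prove the theorem. Given $x^0\in\R^t$ and parameters $0<\sigma_k\uparrow\sigma_\infty\le\infty$, define
\[
\Psi_k(Y,z):=\tfrac12\norm{Y}^2+\delta_b(z)-\langle x^k,SY+z-e\rangle+\tfrac{\sigma_k}{2}\norm{SY+z-e}^2.
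\]
For $k=0,1,\dots$, Algorithm 2 of \citet{MARS} computes
\begin{equation}\label{eq:alm}
(Y^{k+1},z^{k+1})\approx\arg\min\Psi_k,\qquad x^{k+1}=x^k-\sigma_k(SY^{k+1}+z^{k+1}-e).
\end{equation}
The accuracy is controlled by the criteria of \citet{Rockafellar1976a}, with $\epsilon_k,\theta_k,\theta_k'\ge0$:
\begin{align}
\Psi_k(Y^{k+1},z^{k+1})-\inf\Psi_k&\le\epsilon_k^2/(2\sigma_k),&&\textstyle\sum_k\epsilon_k\le\alpha_\epsilon<\infty,\tag{A}\label{A}\\
\Psi_k(Y^{k+1},z^{k+1})-\inf\Psi_k&\le\theta_k^2\norm{x^{k+1}-x^k}^2/(2\sigma_k),&&\textstyle\sum_k\theta_k<\infty,\tag{S1}\label{S1}\\
\dist(0,\partial\Psi_k(Y^{k+1},z^{k+1}))&\le\theta_k'\norm{x^{k+1}-x^k}/\sigma_k,&&\theta_k'\to0.\tag{S2}\label{S2}
\end{align}

\begin{theorem}[{\citealp[Theorem 12]{MARS}}]\label{thm:main}
Let $\cO\ne\emptyset$ and $\dist(x^0,\cO)\le r-\alpha_\epsilon$, and let $\kappa_\gamma,\kappa_l$ be any constants as in Proposition~\ref{prop:eb}. If the iterates \eqref{eq:alm} satisfy \eqref{A} and \eqref{S1}, then $x^k$ converges to some $x^*\in\cO$, and $(Y^k,z^k)$ converges to the unique solution $(Y^*,z^*)$ of $(\mathbf D)$. For every $k\ge0$ with $\theta_k<1$,
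\begin{equation}\label{eq:rateP}
\dist(x^{k+1},\cO)\le\zeta_k\dist(x^k,\cO),\qquad
\zeta_k:=\frac{(1+\theta_k)\kappa_\gamma(\kappa_\gamma^2+\sigma_k^2)^{-1/2}+\theta_k}{1-\theta_k}.
\end{equation}
If \eqref{S2} holds as well, then for every $k\ge0$,
\begin{equation}\label{eq:rateD}
\norm{(Y^{k+1},z^{k+1})-(Y^*,z^*)}\le\zeta_k'\norm{x^{k+1}-x^k},\qquad\zeta_k':=\frac{\kappa_l(1+\theta_k')}{\sigma_k}.
\end{equation}
Here $\zeta_k\to\kappa_\gamma(\kappa_\gamma^2+\sigma_\infty^2)^{-1/2}<1$ and $\zeta_k'\to\kappa_l/\sigma_\infty$, both limits being $0$ if $\sigma_\infty=\infty$.
\end{theorem}

\begin{proof}
The last assertion holds because $\theta_k,\theta'_k\to0$. Put $d_k:=\dist(x^k,\cO)$ and $s_k:=\norm{x^{k+1}-x^k}$.

\smallskip
\emph{The exact step.} Differentiating $\Psi_k$ and comparing with \eqref{eq:TL}, we find
\begin{equation}\label{eq:id}
\TL(Y,z,x)=\partial\Psi_k(Y,z)\times\{(x^k-x)/\sigma_k\}\quad\text{when }x=x^k-\sigma_k(SY+z-e).
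\end{equation}
Since $b$ is compact and $\Psi_k$ is coercive in $Y$, there is a minimizer $(\bar Y,\bar z)$ of $\Psi_k$. Set $\bar x^k:=x^k-\sigma_k(S\bar Y+\bar z-e)$ and $\bar d_k:=\dist(\bar x^k,\cO)$. By \eqref{eq:id} and \eqref{eq:link},
\begin{equation}\label{eq:exact}
\bar Y=S^*\bar x^k,\qquad(x^k-\bar x^k)/\sigma_k\in\partial\Gamma(\bar x^k).
\end{equation}
On $\R^{p\times n}\times b$ the function $\Psi_k$ is quadratic, and the linear term of its expansion at the minimizer is nonnegative. Keeping only the quadratic term gives
\begin{equation}\label{eq:gap}
\Psi_k(Y^{k+1},z^{k+1})-\inf\Psi_k\ge\tfrac12\norm{Y^{k+1}-S^*\bar x^k}^2+\tfrac1{2\sigma_k}\norm{x^{k+1}-\bar x^k}^2.
\end{equation}
By \eqref{A} and \eqref{S1}, it follows that
\begin{equation}\label{eq:err}
\norm{x^{k+1}-\bar x^k}\le\min\{\epsilon_k,\ \theta_ks_k\}.
\end{equation}
Let $x'\in\cO$ be nearest to $x^k$. By \eqref{eq:exact}, $\langle x^k-\bar x^k,\bar x^k-x'\rangle\ge\sigma_k(\Gamma(\bar x^k)-\Gamma(x'))\ge0$. Expanding $\norm{x^k-x'}^2$ therefore gives
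\begin{equation}\label{eq:pyth}
\norm{x^k-\bar x^k}^2+\bar d_k^{\,2}\le d_k^2.
\end{equation}

\smallskip
\emph{The primal rate.} By \eqref{eq:err} and \eqref{eq:pyth}, $d_{k+1}\le\bar d_k+\epsilon_k\le d_k+\epsilon_k$, so $\bar d_k\le d_k\le r$ for all $k$. We may thus apply \eqref{eq:ebP} to \eqref{eq:exact}, obtaining $\sigma_k\bar d_k\le\kappa_\gamma\norm{x^k-\bar x^k}$. With \eqref{eq:pyth}, this yields $\bar d_k\le\kappa_\gamma(\kappa_\gamma^2+\sigma_k^2)^{-1/2}d_k$. Also, $s_k\le\theta_ks_k+d_k$ by \eqref{eq:err} and \eqref{eq:pyth}. Hence, if $\theta_k<1$,
\begin{equation}\label{eq:sharp}
s_k\le\frac{d_k}{1-\theta_k},\qquad
d_{k+1}\le\bar d_k+\theta_ks_k\le\Big(\frac{\kappa_\gamma}{(\kappa_\gamma^2+\sigma_k^2)^{1/2}}+\frac{\theta_k}{1-\theta_k}\Big)d_k\le\zeta_kd_k.
\end{equation}

\smallskip
\emph{Convergence.} Since $\lim\zeta_k<1$, the estimates \eqref{eq:sharp} show that $d_k$ and $s_k$ are summable. So $x^k$ converges to some $x^*\in\cO$, and $\bar x^k\to x^*$ by \eqref{eq:err}. Now \eqref{eq:gap}, \eqref{A} and $\sigma_k\ge\sigma_0$ give $Y^{k+1}\to S^*x^*=Y^*$. Consequently $z^{k+1}=e-SY^{k+1}+(x^k-x^{k+1})/\sigma_k\to z^*$.

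\smallskip
\emph{The dual rate.} By \eqref{eq:id} and \eqref{S2}, $\dist(0,\TL(Y^{k+1},z^{k+1},x^{k+1}))\le(1+\theta_k')s_k/\sigma_k$. As $d_{k+1}\le r$, the bound \eqref{eq:ebL} and Lemma~\ref{lm:kkt} give \eqref{eq:rateD}.
\end{proof}

\begin{remark}
Two points are implicit in the original statement. The first is the condition $\theta_k<1$ in \eqref{eq:rateP}, without which $\zeta_k$ is undefined or negative; \citet{Zhang2020} assume it for all $k$. The second is that $\kappa_l$ must be an error bound modulus on a region containing the iterates. The proof works for any such modulus, and Proposition~\ref{prop:eb} supplies one that depends only on $r$ and the data.
\end{remark}

\begin{remark}
If $\sigma_\infty=\infty$, then $d_k\to0$ Q-superlinearly by \eqref{eq:rateP}. Under \eqref{S2}, the estimates \eqref{eq:rateD} and \eqref{eq:sharp} bound the dual error by $\zeta_k'd_k/(1-\theta_k)$ for large $k$, so $(Y^k,z^k)$ converges R-superlinearly.
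\end{remark}

\section{Some further discussions}\label{sec:dis}

We briefly explain where the saving comes from. Robinson's theorem treats each polyhedral piece of the graph as a separate linear system. On a piece containing a solution, Hoffman's bound controls the distance to the solutions \emph{in that piece}. On the other pieces, one shows that the residual stays away from zero. The resulting local estimate must then be extended to a given radius, as in \citet[Proposition 2 and Lemma 4]{MARS}.

Proposition~\ref{prop:eb} measures the distance to the \emph{whole} solution set. This distance is convex because the problem is convex. All pieces are therefore treated alike, no stability theorem for linear systems is needed, and the estimate holds at once on the full radius. Hoffman constants also have descriptions as finite maxima, obtained by duality from submatrices of the constraint matrix; see \citet{Pena2021} and the references there. Our finite set lies in the graph itself, and we use nothing about its points except that a zero residual means optimality.

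Robinson's theorem does say more, since it allows nonconvex solution sets and gives one local modulus for all right-hand sides. Neither feature enters Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:con}

We have proved the main convergence theorem for MARS, with its original hypotheses and rates, from the maximum principle on a polyhedron and the two quadratic inequalities \eqref{eq:gap} and \eqref{eq:pyth}. The proof also gives the contraction factor in \eqref{eq:sharp}, which is never larger than $\zeta_k$.

\end{document}
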